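\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eff}{\operatorname{eff}}

\title{Bayesian optimal saturated designs, with and without placebo, for dose-response curves with common parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dose-response curves for different regimens of one drug often share their location and scale parameters. For two regimens and a product prior, Schorning and Konstantinou (2017) state that the Bayesian $D$-optimal saturated design is one of four designs, all of which contain placebo. We show that this is false in general, and that the efficiency of these designs can be arbitrarily small. We then solve the saturated design problem for any number of Emax curves and any prior with finite logarithmic moments, allowing dependence between the groups. The missing designs contain no placebo and form a one-parameter family for each pair of groups. For every prior we determine the exact worst-case efficiency of the best design with placebo. This gives sharp thresholds for bounded and for log-normal priors, and shows that placebo is always optimal under independent uniform priors on intervals. Corrected results are also given for the exponential and linear-in-log models.
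\end{abstract}

\section{Introduction}

A Phase II trial often compares several regimens of one drug, for example daily, weekly and monthly administration. The regimens differ in potency, but the placebo response and the largest attainable effect can usually be taken to be the same. The dose-response curves then share a location and a scale parameter, and the doses of all groups have to be chosen together. Saturated designs, which have exactly as many treatment arms as parameters, are of particular interest because every further arm adds to the cost of the trial.

Locally $D$-optimal designs for a single Emax, exponential or linear-in-log curve were found by \citet{dette10}. The design problem with common parameters was introduced by \citet{feller}, who determined the locally $D$-optimal saturated designs for two curves with the same location and scale. Such designs rest on one guess of the parameters. The Bayesian criterion replaces the guess by a prior distribution (see \citet{pronzato} and \citet{chaloner}). A dispersed prior can increase the number of support points of the optimal design (see \citet{braess}, and \citet{idais} for recent comparisons of local and Bayesian designs).

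The work closest to ours is \citet{sk}. Their Theorem 3.3 concerns two Emax curves with common location and scale and a product prior. It asserts that the Bayesian $D$-optimal saturated design has the same structure as the locally optimal one, and in particular contains placebo. Their Theorems 3.4 and 3.5 assert the same for the other two models. For designs with two doses in each group, the proof observes that the two lowest doses cannot both be zero, and then treats only the cases in which one of them is zero. The case in which both are positive is left out. We show that it can contain the optimum. If it is uncertain which regimen is the more potent, a low dose in each group can be better than placebo, since one of these doses will be nearly inactive and the other informative.

In this paper we complete that theorem, extend it to any number of groups and to dependent priors, and determine the priors for which its conclusion holds whatever the dose ranges and variances. As in \citet{sk}, optimality refers to the class of saturated designs unless we say otherwise. Section \ref{secind} treats a family of problems for a single curve. In Section \ref{secgen} we find the best design with placebo, and in Section \ref{secemax} we solve the full problem for Emax curves. Section \ref{secprior} gives the exact worst-case efficiency of the design with placebo, and Section \ref{secother} deals with the exponential and linear-in-log models. An explicit counterexample is presented in Section \ref{secex}. The proofs are in the appendix.

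\section{Bayesian designs for an individual curve}\label{secind}

\subsection{Models and notation}

We consider regression functions $\theta_1+\theta_2f_0(d/\alpha)$ on a dose range $[0,D]$, where $\alpha>0$ and
\[
f_0(y)=\frac{y}{1+y},\qquad f_0(y)=e^y-1,\qquad f_0(y)=\log(1+y)
\]
for the Emax, exponential and linear-in-log model, respectively. Expectation under the prior is denoted by $\E$. For the Emax model we assume only that $\E|\log\alpha|<\infty$. For the other two models we assume that $\alpha$ lies in a compact subinterval of $(0,\infty)$. We write
\[
f_d=f_0(d/\alpha),\qquad \eta_d=(d/\alpha)f_0'(d/\alpha),\qquad x_d=\frac{d}{d+\alpha}.
\]
Two doses $0\le s<t\le D$ enter the problem through two functions. The first is
\[
B(s,t)=|f_s\eta_t-f_t\eta_s|.
\]
The second is $A(s,t)=\eta_t-\eta_s$ for the exponential and linear-in-log models, and $A(s,t)=\eta_t-\eta_s+B(s,t)$ for the Emax model. In the Emax model $f_d=x_d$ and $\eta_d=x_d(1-x_d)$, so that
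\begin{equation}\label{AB}
\begin{split}
A&=(x_t-x_s)(1-x_s)(1-x_t)=\frac{\alpha^3(t-s)}{(s+\alpha)^2(t+\alpha)^2},\\
B&=(x_t-x_s)x_sx_t=\frac{st}{\alpha^2}\,A .
\end{split}
\end{equation}
In all three models $0<A(s,t)\le A(0,t)=\eta_t$.

\subsection{A family of two-dose problems}

For $0\le\lambda\le1$ define
\[
J_\lambda(s,t)=\E\log\{A(s,t)^{1-\lambda}B(s,t)^\lambda\},\qquad k(\lambda)=\max_{0\le s<t\le D}J_\lambda(s,t),
\]
with the convention $0^0=1$. The two extreme cases are those used by \citet{sk}. For $\lambda=0$ the maximum is attained at $(0,d^*)$, where $d^*$ maximises $\E\log\eta_d$. In the Emax model $d^*$ is the smaller of $D$ and the unique positive root of
\begin{equation}\label{dstar}
\frac1d=\E\frac{2}{d+\alpha},
\end{equation}
and in the other two models $d^*=D$. For $\lambda=1$ the maximum is attained at a point $(\tilde d,D)$, and $0,\tilde d,D$ are the doses of the Bayesian $D$-optimal saturated design for the individual curve. The intermediate values of $\lambda$ will produce the designs without placebo.

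\begin{lemma}\label{family}
In the Emax model, for $0<\lambda\le1$, the function $J_\lambda$ has a unique maximiser $(s(\lambda),t(\lambda))$. It is the unique solution with $0<s<t\le D$ of
\begin{equation}\label{kkt}
\frac\lambda s-\frac1{t-s}=\E\frac2{s+\alpha},\qquad
\frac\lambda t+\frac1{t-s}\ge\E\frac2{t+\alpha},
\end{equation}
where the second relation is an equality if $t<D$. The product $p(\lambda)=s(\lambda)t(\lambda)$ is continuous and strictly increasing, and $p(\lambda)\to0$ as $\lambda\to0$.
\end{lemma}

The next lemma shows that one pair of doses cannot be nearly optimal for both extreme problems, whatever the prior.

\begin{lemma}\label{tradeoff}
In the Emax and linear-in-log models, for all $0<s<t\le D$ there is a $\tau\in(0,1/2]$ such that
\[
\E\log A(s,t)\le k(0)+\log(1-\tau),\qquad \E\log B(s,t)\le k(1)+\log\{4\tau(1-\tau)\}.
\]
\end{lemma}

\section{Bayesian $D$-optimal designs for curves with common location and scale}\label{seccom}

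\subsection{General results}\label{secgen}

Let there be $M\ge2$ groups. Observations are independent and normal. At dose $d\in[0,D_i]$ in group $i$ they have mean $\theta_1+\theta_2f_0(d/\alpha_i)$ and variance $\sigma_i^2$. The parameter $\boldsymbol\theta=(\theta_1,\theta_2,\alpha_1,\dots,\alpha_M)^T$ has dimension $m=M+2$. Its prior $\pi$ need not be a product measure. We assume that $\E\big|\log|\theta_2|\big|<\infty$ and that each $\alpha_i$ is as in Section \ref{secind}. The quantities of that section receive the index of their group.

A design $\xi$ is a probability measure with finite support on the pairs $(i,d)$. With $\boldsymbol e_i$ the $i$th unit vector of $\mathbb R^M$, its information matrix is
\[
\mathcal M(\xi,\boldsymbol\theta)=\int h_i(d)h_i^T(d)\,\mathrm d\xi(i,d),\qquad
h_i(d)=\frac1{\sigma_i}\Big(1,\ f_{i,d},\ -\frac{\theta_2}{\alpha_i}\eta_{i,d}\,\boldsymbol e_i^T\Big)^T .
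\]
The Bayesian $D$-criterion is $\Phi_\pi(\xi)=\E\log\det\mathcal M(\xi,\boldsymbol\theta)$.

A design is saturated if it has $m$ support points. Its determinant is then proportional to the product of its weights, so equal weights are optimal (Lemma 3.1 of \citet{sk}). From now on all saturated designs have weights $1/m$ and are specified by their doses.

Let $m_i$ be the number of doses in group $i$, and let $\Delta(\xi)$ be the absolute determinant of the $m\times m$ matrix with rows $(1,f_{i,d},\eta_{i,d}\boldsymbol e_i^T)$. Up to a finite constant, $\Phi_\pi$ equals $2\Psi$, where
\[
\Psi(\xi)=\E\log\Delta(\xi)-\sum_{i=1}^M m_i\log\sigma_i .
\]
If $\Delta$ does not vanish, every group has a dose. Hence either one group has three doses or two groups have two.

Choose $i$ to maximise $k_i(1)-k_i(0)-\log\sigma_i$ and $j$ to minimise $\sigma_j$, where $i=j$ is allowed. We denote by $\xi^0$ any design consisting of
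\begin{equation}\label{xi0}
\text{placebo in group }j,\quad \tilde d_i\text{ and }D_i\text{ in group }i,\quad d_l^*\text{ in each group }l\ne i .
\end{equation}
For two Emax curves, the four possible pairs $(i,j)$ give exactly the four cases in Theorem 3.3 of \citet{sk}. Part (1) of the following lemma is the direct extension to $M$ groups of what their argument proves.

\begin{lemma}\label{placebo}
The following statements hold in all three models.
\begin{enumerate}
\item[(1)] The design $\xi^0$ is optimal among the saturated designs that contain placebo or have three doses in one group.
\item[(2)] Let $\xi$ have doses $0<s_i<t_i$ in group $i$, doses $0<s_j<t_j$ in group $j$, and one dose $d_l$ in every other group. Then
\[
\Delta(\xi)=|A_jB_i-A_iB_j|\prod_{l\ne i,j}\eta_{l,d_l}.
\]
Moreover, put $\rho=A_jB_i/(A_iB_j)$ and $T_\lambda(\rho)=\log|\rho-1|-\lambda\log\rho$. For every $\lambda\in[0,1]$,
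\begin{equation}\label{split}
\E\log|A_jB_i-A_iB_j|=J_{i,\lambda}(s_i,t_i)+J_{j,1-\lambda}(s_j,t_j)+\E\,T_\lambda(\rho).
\end{equation}
\end{enumerate}
\end{lemma}

The difference $A_jB_i-A_iB_j$ can change sign on the support of the prior. This is where the Bayesian problem departs from the local one.

\subsection{Bayesian $D$-optimal designs for Emax models}\label{secemax}

For $i<j$ and $0<\lambda<1$ let $\xi^{ij}_\lambda$ be the saturated design with the doses
\begin{gather*}
s_i(\lambda),\ t_i(\lambda)\ \text{ in group } i,\qquad
s_j(1-\lambda),\ t_j(1-\lambda)\ \text{ in group } j,\\
d_l^*\ \text{ in each group } l\ne i,j .
\end{gather*}
None of these doses is zero. Put $c_{ij}(\lambda)=p_i(\lambda)/p_j(1-\lambda)$, and assign to $\xi^0$ and $\xi_\lambda^{ij}$ the values
\begin{align*}
\psi_0&=\max_i\{k_i(1)-k_i(0)-\log\sigma_i\}-\min_j\log\sigma_j,\\
\psi_{ij}(\lambda)&=k_i(\lambda)-k_i(0)+k_j(1-\lambda)-k_j(0)-\log(\sigma_i\sigma_j)
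+\E\,T_\lambda\big(c_{ij}(\lambda)\alpha_j^2/\alpha_i^2\big).
\end{align*}

\begin{theorem}\label{main}
For $M\ge2$ Emax curves with common location and scale, a Bayesian $D$-optimal saturated design with respect to $\pi$ exists. The optimal saturated designs are exactly those among
\[
\xi^0\qquad\text{and}\qquad\xi^{ij}_\lambda\quad(i<j,\ 0<\lambda<1)
\]
whose value, $\psi_0$ or $\psi_{ij}(\lambda)$, is largest.

If $\alpha_i/\alpha_j$ takes exactly $n$ values under $\pi$, then $\xi_\lambda^{ij}$ can be optimal only if
\begin{equation}\label{root}
\E\,\frac{c_{ij}(\lambda)}{c_{ij}(\lambda)-\alpha_i^2/\alpha_j^2}=\lambda .
\end{equation}
This equation has exactly $n-1$ solutions in $(0,1)$.
\end{theorem}

Thus, for each pair of groups, only one real variable remains after the strictly concave single-group problems of Lemma \ref{family} have been solved. For a prior with finite support there is a finite list of candidates. The design $\xi^0$ depends only on the marginal priors, but the optimal design can depend on the joint prior.

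\subsection{Priors for which the design with placebo is optimal}\label{secprior}

We measure the performance of $\xi^0$ by
\[
\eff(\xi^0)=\exp\Big[\frac1m\Big\{\Phi_\pi(\xi^0)-\sup_{\xi\text{ saturated}}\Phi_\pi(\xi)\Big\}\Big].
\]
For a random variable $V$ with mean zero let
\begin{align*}
F_V(u,v)&=4(1-u)(1-v)\exp\E\log\big|ue^V-ve^{-V}\big|,\\
\Gamma(V)&=\max\Big\{1,\sup_{0<u,v<1}F_V(u,v)\Big\}.
\end{align*}
Finally, define the centred logarithmic potency ratios and a constant depending only on the prior by
\[
V_{ij}=\log(\alpha_j/\alpha_i)-\E\log(\alpha_j/\alpha_i),\qquad \Gamma_\pi=\max_{i<j}\Gamma(V_{ij}).
\]

\begin{theorem}\label{worst}
For $M\ge2$ Emax curves and every prior $\pi$,
\[
\inf_{D_1,\dots,D_M,\ \sigma_1,\dots,\sigma_M>0}\eff(\xi^0)=\Gamma_\pi^{-2/m}.
\]
In particular, $\xi^0$ is an optimal saturated design for all dose ranges and variances if and only if $\Gamma_\pi=1$.
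\end{theorem}

The worst case therefore depends only on the uncertainty about the relative potencies. We now examine the condition $\Gamma_\pi=1$ for three standard classes of priors. Let
\[
G(K)=\max\Big\{1,\ \frac{16}{27}\Big(\sqrt K-\frac1{\sqrt K}\Big)\Big\},\qquad
K^*=\Big(\frac{27+\sqrt{1753}}{32}\Big)^2\approx4.63,
\]
so that $G(K)=1$ if and only if $K\le K^*$. Let $\varsigma^*\approx1.26$ be the unique positive solution of
\[
\E\log|2\sinh(\varsigma Z)|=\log(27/16),\qquad Z\sim N(0,1).
\]

\begin{theorem}\label{priors}
\begin{enumerate}
\item[(1)] If each ratio $\alpha_j/\alpha_i$ lies in an interval $[r_{ij},Kr_{ij}]$, then $\Gamma_\pi\le G(K)$. Equality holds if one of the ratios takes each endpoint with probability $1/2$. Hence $\Gamma_\pi=1$ for all such priors if and only if $K\le K^*$.
\item[(2)] Let the $\alpha_i$ be independent, and let each have a density that is nondecreasing on some interval $(0,b_i)$ and zero outside it. Then $\Gamma_\pi=1$. This includes independent uniform priors on arbitrary intervals.
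\item[(3)] If $(\log\alpha_1,\dots,\log\alpha_M)$ is multivariate normal, then $\Gamma_\pi=1$ if and only if every $\log(\alpha_j/\alpha_i)$ has standard deviation at most $\varsigma^*$.
\end{enumerate}
\end{theorem}

The equality in part (1) occurs already for product priors: let one $\alpha_i$ be uniform on $\{1,K\}$ and the others constant.

\subsection{Bayesian $D$-optimal designs for exponential and linear-in-log models}\label{secother}

In these two models $\rho$ is no longer a multiple of $\alpha_j^2/\alpha_i^2$, and we do not obtain a full description like Theorem \ref{main}. We can still give conditions for the optimality of $\xi^0$.

\begin{theorem}\label{other}
Let $M\ge2$ and $\alpha_i\in[a_i,b_i]\subset(0,\infty)$, and put $K=\max_{i<j}K_iK_j$ with $K_i$ as below.
\begin{enumerate}
\item[(1)] For linear-in-log curves let $K_i=b_i/a_i$. Then $\eff(\xi^0)\ge G(K)^{-2/m}$, and this bound is best possible for every $K\geq1$. In particular, $\xi^0$ is optimal if $K\le K^*$.
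\item[(2)] For exponential curves let $K_i=(b_i/a_i)\exp\{D_i(a_i^{-1}-b_i^{-1})/2\}$. Then
\[
\eff(\xi^0)\ge\max\{1,\sqrt K-1/\sqrt K\}^{-2/m}.
\]
In particular, $\xi^0$ is optimal if $K\le(3+\sqrt5)/2$.
\item[(3)] In both models, if $\pi$ has finite support, the infimum of $\eff(\xi^0)$ over all dose ranges and variances is at most $\Gamma_\pi^{-2/m}$.
\end{enumerate}
\end{theorem}

Apply part (3) to the product prior mentioned after Theorem \ref{priors}, with $K>K^*$. This shows that Theorems 3.4 and 3.5 of \citet{sk} also need a restriction on the prior. We do not claim that the constant in part (2) is sharp.

\section{Example}\label{secex}

Consider two Emax curves with $D_1=D_2=1$ and $\sigma_1=\sigma_2=1$. In the example of \citet{sk} the ratio $\alpha_2/\alpha_1$ ranges from $1.2$ to $4.5$. Thus $K=3.75<K^*$, and Theorems \ref{worst} and \ref{priors} confirm that the saturated design reported there is optimal in its class.

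Now let $\alpha_1$ and $\alpha_2$ be independent and uniform on the two points $\{\varepsilon,1\}$, where $0<\varepsilon<1$. The root of \eqref{dstar} is $\sqrt\varepsilon$, which lies inside the dose range. Hence all hypotheses of their Theorem 3.3 hold. For $\varepsilon=0.04$ we have $d^*=0.2$ and $\tilde d=1/(1+\sqrt{52})\approx0.1218$. Table \ref{tab} compares $\xi^0$, the design given by that theorem, with a design without placebo. The entries follow from \eqref{AB} and Lemma \ref{placebo}. Since $\Psi$ is the logarithm of the geometric mean of $\Delta$, the design $\xi^0$ is not optimal. Its efficiency is at most the square root of the ratio of the two means, which is about $0.82$.

\begin{table}[h!]
\centering\small
\begin{tabular}{|ll|rrrr|r|}
\hline
\multicolumn{2}{|c|}{doses}&\multicolumn{4}{c|}{$(\alpha_1,\alpha_2)$}&geometric\\
group 1&group 2&$(\varepsilon,\varepsilon)$&$(\varepsilon,1)$&$(1,\varepsilon)$&$(1,1)$&mean\\
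\hline
$0,\ \tilde d,\ 1$&$0.2$&20.99&20.99&2.95&2.95&7.87\\
$0.12,\ 1$&$0.01,\ 0.36$&8.29&28.30&20.92&3.79&11.67\\
\hline
\end{tabular}
\caption{\it Values of $10^3\Delta$ for $\varepsilon=0.04$. First row: the design $\xi^0$. Second row: a saturated design without placebo.}
\label{tab}
\end{table}

The loss is unbounded as $\varepsilon\to0$. From $B(s,t)\le\eta_s$ we get $e^{k(1)}\le e^{k(0)}=\sqrt\varepsilon/(1+\sqrt\varepsilon)^2$, and so $e^{\Psi(\xi^0)}\le\varepsilon$. Take instead the doses $2\varepsilon,1$ in group 1 and $\varepsilon,1$ in group 2. By \eqref{AB}, the four values of $\Delta$ are then of exact order $\varepsilon,1,1,\varepsilon$. Their geometric mean is of order $\sqrt\varepsilon$, and therefore $\eff(\xi^0)=O(\varepsilon^{1/4})$.

A saturated design without placebo can even be nearly optimal among all designs. Let $(\alpha_1,\alpha_2)$ equal $(\varepsilon,1)$ or $(1,\varepsilon)$ with equal probability, and use the doses $\varepsilon,1$ in both groups. At either parameter value, the $x_d$ tend to $0,\frac12$ in one group and to $\frac12,1$ in the other. In the variable $x\in[0,1]$, the variance function of this limiting design is
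\[
4\{1-6x(1-x)(2x-1)^2\}\le4
\]
in both groups, namely four times the sum of the squared Lagrange polynomials for the nodes $0,\frac12,1$. By the equivalence theorem of \citet{kw}, the limiting design is $D$-optimal when $x$ ranges over $[0,1]$ in both groups. So the Bayesian efficiency of our design relative to all designs tends to one. The marginal priors are the same as before, and the efficiency of $\xi^0$ tends to zero.

\appendix
\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{family}]
By \eqref{AB},
\[
J_\lambda(s,t)=\lambda\log(st)+\log(t-s)-2\E\log\{(s+\alpha)(t+\alpha)\}+(3-2\lambda)\E\log\alpha .
\]
By dominated convergence, $\exp J_\lambda(s,t)$ is jointly continuous for $0<\lambda\le1$ and $0\le s\le t\le D$. It vanishes exactly if $s=0$ or $s=t$. Hence a maximiser exists and satisfies $0<s<t$.

In the variables $(\log s,\log t)$ the domain is convex, the term $\log(t-s)=\log t+\log(1-s/t)$ is concave, and the third term is strictly concave. The maximiser is therefore unique and is characterised by the first order conditions \eqref{kkt}. Uniqueness and compactness imply that it is continuous in $\lambda$.

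The first relation in \eqref{kkt} gives $s<\lambda D$, so $p(\lambda)\to0$. It also shows that values $\lambda<\lambda'$ have different maximisers. Adding the two strict inequalities that express their optimality yields $(\lambda'-\lambda)\{\log p(\lambda')-\log p(\lambda)\}>0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{tradeoff}]
Let $z=x_s/x_t\in(0,1)$. In both models $A\le(1-z)\eta_t$ and $B=z(1-z)C(z)$, where $C$ is positive and, for fixed $x_t$, nondecreasing. Indeed, $C=x_t^3$ in the Emax model. In the linear-in-log model $\eta_d=x_d$ and $f_d=-\log(1-x_d)$, which gives
\[
C(z)=\sum_{n\ge2}\frac{x_t^{n+1}}{n}(1+z+\dots+z^{n-2}).
\]
Put $\tau=\min\{\E z,1/2\}$. The first assertion follows from Jensen's inequality. The second is trivial if $\tau=1/2$.

Otherwise let $w=(1-\tau)/\tau>1$, and define $s'\in(s,t)$ by $s'/(t-s')=ws/(t-s)$. This dose does not depend on $\alpha$. Since
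\[
\frac{z}{1-z}=\frac{s}{t-s}\cdot\frac{t+\alpha}{\alpha},
\]
replacing $s$ by $s'$ changes $z$ into $z'=wz/(1-z+wz)\ge z$. Therefore
\[
\frac{B(s,t)}{B(s',t)}\le\frac{z(1-z)}{z'(1-z')}=\frac{(1-z+wz)^2}{w}.
\]
Using $\E\log B(s',t)\le k(1)$ and Jensen's inequality, we obtain
\[
\E\log B(s,t)-k(1)\le2\log(1-\tau+w\tau)-\log w=\log\{4\tau(1-\tau)\}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{placebo}]
The column of a group $l$ with a single dose contains only the entry $\eta_{l,d_l}$, which therefore factors out of $\Delta$.

(1) Consider the $3\times3$ determinant with rows $(1,f_d,\eta_d)$ as a function of one dose, the other two being fixed and distinct. It has the form $\beta_0+\beta_1f_d+\beta_2\eta_d$ with $\beta_2\ne0$, and it vanishes at the two fixed doses. The ratio of the derivatives of $\eta_d$ and $f_d$ is $1+yf_0''(y)/f_0'(y)$ with $y=d/\alpha$, which is strictly monotone in each model. So the derivative of the determinant has at most one zero, and by Rolle's theorem this zero lies between the fixed doses. The absolute determinant therefore increases strictly when the lowest dose decreases or the highest dose increases. For the doses $0,s,t$ it equals $B(s,t)$. It follows that $B$ increases in $t$, and that a group with three doses should contain placebo.

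Now let $\xi$ contain placebo in group $j$, and let $\Psi(\xi)>-\infty$. The placebo row is $(1,0,\dots,0)$. Hence the other $M+1$ doses are positive, and each group has at least one of them. Exactly one group $i$ has two, and expansion along the placebo row gives $\Delta=B_i\prod_{l\ne i}\eta_{l,d_l}$. Consequently
\begin{equation}\label{plvalue}
\Psi(\xi)\le S+\{k_i(1)-k_i(0)-\log\sigma_i\}-\log\sigma_j,\qquad S=\sum_{l=1}^M\{k_l(0)-\log\sigma_l\},
\end{equation}
with equality for the doses in \eqref{xi0}. Maximising over $i$ and $j$ proves (1).

(2) Put $a=\eta_t-\eta_s$ and $b=f_s\eta_t-f_t\eta_s$. Laplace expansion of the remaining $4\times4$ determinant along the rows of group $i$ gives $\pm(a_ib_j-a_jb_i)$. The pair $(a,b)$ equals $(A-B,-B)$, $(A,B)$ and $(A,-B)$ in the Emax, exponential and linear-in-log model, respectively. This gives the formula for $\Delta$. Equation \eqref{split} follows from
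\[
|A_jB_i-A_iB_j|=A_i^{1-\lambda}B_i^\lambda\cdot A_j^\lambda B_j^{1-\lambda}\cdot|\rho-1|\rho^{-\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
For each of the finitely many vectors $(m_1,\dots,m_M)$, let the doses range over the corresponding compact box. Coinciding doses within a group give $\Psi=-\infty$. In the Emax model $\Delta$ is uniformly bounded and continuous in the doses. By Fatou's lemma $\Psi$ is upper semicontinuous, so it attains its maximum. The maximum is finite because $\Psi(\xi^0)=S+\psi_0$ is finite.

Let $\xi$ be optimal. Suppose it contains placebo or has three doses in one group. Then it is of the form $\xi^0$, by the proof of Lemma \ref{placebo} and the uniqueness of $d_l^*$ and $\tilde d_i$.

Otherwise $\xi$ is as in Lemma \ref{placebo}(2) for some $i<j$. By \eqref{AB},
\[
\rho=c\,\alpha_j^2/\alpha_i^2,\qquad c=\frac{s_it_i}{s_jt_j}.
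\]
By Lemma \ref{family}, $c_{ij}$ is a continuous increasing bijection from $(0,1)$ onto $(0,\infty)$. Choose $\lambda$ with $c_{ij}(\lambda)=c$. Then $\xi$ and $\xi_\lambda^{ij}$ have the same $\rho$, so the last term of \eqref{split} is the same finite number for both designs. The first two terms of \eqref{split}, and the terms $\E\log\eta_{l,d_l}$, are uniquely maximised by the doses of $\xi^{ij}_\lambda$. Hence $\xi=\xi_\lambda^{ij}$. Since $\Psi(\xi^{ij}_\lambda)=S+\psi_{ij}(\lambda)$ for every $\lambda$, the first assertion follows.

Now let $\alpha_i^2/\alpha_j^2$ take the values $r_1<\dots<r_n$. If $\xi_\lambda^{ij}$ is optimal, then $c_{ij}(\lambda)$ is none of them, and the derivative of \eqref{split} with respect to $\log s_i$ vanishes. So does that of $J_{i,\lambda}$. This leaves $\E\{\rho/(\rho-1)\}=\lambda$, which is \eqref{root}.

The left side of \eqref{root} is negative if $c_{ij}(\lambda)<r_1$ and exceeds one if $c_{ij}(\lambda)>r_n$. As $c_{ij}(\lambda)$ runs through one of the $n-1$ intervals between consecutive values, the left side decreases strictly from $+\infty$ to $-\infty$. Each of these intervals therefore yields exactly one solution.
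\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{worst}]
We first bound the efficiency from below. It suffices to consider a design $\xi$ as in Lemma \ref{placebo}(2). Put
\begin{gather*}
P=\exp\E\log(A_jB_i),\qquad Q=\exp\E\log(A_iB_j),\qquad V=\tfrac12(\log\rho-\E\log\rho),\\
N=\max\{e^{k_i(1)+k_j(0)},\ e^{k_i(0)+k_j(1)}\}.
\end{gather*}
Compare $\xi$ with the design that has $\tilde d_i,D_i$ in group $i$, the doses $0,d_j^*$ in group $j$, and $d_l^*$ elsewhere. Compare it also with the design obtained from this one by exchanging the roles of $i$ and $j$. Both have the same numbers $m_l$ as $\xi$, and neither is better than $\xi^0$. Since $\rho=(P/Q)e^{2V}$ and $\E V=0$, we get
\begin{equation}\label{compare}
\begin{split}
\Psi(\xi)-\Psi(\xi^0)&\le\E\log|A_jB_i-A_iB_j|-\log N\\
&=\E\log|Pe^V-Qe^{-V}|-\log N .
\end{split}
\end{equation}
Take $\tau_i,\tau_j$ from Lemma \ref{tradeoff} and set
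\[
u=\frac{P}{4N(1-\tau_i)(1-\tau_j)},\qquad v=\frac{Q}{4N(1-\tau_i)(1-\tau_j)}.
\]
That lemma gives $u\le\tau_i$ and $v\le\tau_j$. Hence
\begin{equation}\label{gain}
\begin{split}
e^{\Psi(\xi)-\Psi(\xi^0)}&\le4(1-\tau_i)(1-\tau_j)\exp\E\log|ue^V-ve^{-V}|\\
&\le F_V(u,v)\le\Gamma(V).
\end{split}
\end{equation}
In the Emax model $V=V_{ij}$, and so $\eff(\xi^0)\ge\Gamma_\pi^{-2/m}$.

For the converse let $g_l=\exp\E\log\alpha_l$, $D_l=\delta g_l$ and $\sigma_l=1$ for all $l$, and let $\delta\to0$. By \eqref{AB} and dominated convergence,
\begin{equation}\label{small}
\E\log A_l=\log\frac{t-s}{g_l}+o(1),\qquad \E\log B_l=\log\frac{\beta\,st(t-s)}{g_l^3}+o(1)
\end{equation}
uniformly in the doses, with $\beta=1$. Thus $k_l(0)=\log\delta+o(1)$ and $k_l(1)=\log(\beta\delta^3/4)+o(1)$, which gives
\[
\Psi(\xi^0)=\log(\beta\delta^m/4)+o(1).
\]
Fix $i<j$ and $u,v\in(0,1)$ with $F_{V_{ij}}(u,v)>0$. Let $\xi$ have the doses $uD_i,D_i$ in group $i$, the doses $vD_j,D_j$ in group $j$, and $d_l^*$ elsewhere. Then $\rho=(u/v)e^{2V_{ij}}$ and
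\[
\Psi(\xi)=\log\{\beta\delta^m(1-u)(1-v)v\}+\E\log|\rho-1|+o(1).
\]
Therefore $\Psi(\xi)-\Psi(\xi^0)\to\log F_{V_{ij}}(u,v)$. Taking the supremum over $i,j,u,v$, and noting that $\eff(\xi^0)\le1$, completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{priors}]
Fix $V=V_{ij}$ and $u,v\in(0,1)$, and put $\rho=(u/v)e^{2V}$. For every $\lambda\in[0,1]$,
\begin{equation}\label{dual}
\begin{split}
\log F_V(u,v)&=\log\{4u^\lambda(1-u)v^{1-\lambda}(1-v)\}+\E\,T_\lambda(\rho)\\
&\le\E\,T_\lambda(\rho)-L(\lambda).
\end{split}
\end{equation}
Here $-L(\lambda)$ is the supremum of the first term over $u$ and $v$, that is,
\begin{align*}
L(\lambda)={}&(1+\lambda)\log(1+\lambda)+(2-\lambda)\log(2-\lambda)\\
&-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)-\log4 .
\end{align*}
We are free to choose $\lambda$ according to the distribution of $\rho$. Because $T_\lambda(1/\rho)=T_{1-\lambda}(\rho)$ and $L(\lambda)=L(1-\lambda)$, we may also replace $\rho$ by $1/\rho$.

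We need two bounds for $L$. Let $c_0=L(1/2)=\log(27/16)<0.5233$. For $\lambda=(1-\mu)/2$ with $|\mu|\le1$, series expansion gives
\[
L(\lambda)=c_0-\sum_{n\ge1}\frac{1-3^{1-2n}}{2n(2n-1)}\mu^{2n}.
\]
The coefficients in the sum are positive, and they add up to $c_0$ because $L(0)=0$. Hence
\begin{equation}\label{L1}
L(\lambda)\ge c_0-\tfrac13\mu^2-(c_0-\tfrac13)\mu^4\ge c_0-c_0\mu^2 .
\end{equation}
Moreover,
\begin{equation}\label{L2}
L(\lambda)\ge\lambda-\lambda\log(2\lambda),\qquad0<\lambda\le\tfrac12 .
\end{equation}
Indeed, the difference of the two sides tends to zero at $0$ and has the derivative $\log\{2(1-\lambda^2)/(2-\lambda)\}\ge0$. We also note that
\begin{equation}\label{Tsinh}
T_\lambda(e^{2W})=\log|2\sinh W|+\mu W .
\end{equation}
This function of $W$ decreases for $W<0$ and increases for $W>0$.

\medskip
(1) Let $\kappa=\frac12\log K$. Enlarging $K$ to $K^*$ if necessary, we may assume that $\sinh\kappa\ge27/32$. The variable $W=\frac12\log\rho$ lies in an interval $[-\kappa-y,\kappa-y]$, and by symmetry we may take $y\ge0$.

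If $y\ge\kappa$, then $T_0(\rho)\le0$, and \eqref{dual} gives $F_V(u,v)\le1$. Otherwise define $\mu\ge0$ by
\begin{equation}\label{mu}
e^{2\mu\kappa}=\frac{\sinh(\kappa+y)}{\sinh(\kappa-y)},\qquad\text{equivalently}\qquad\tanh y=\tanh\kappa\,\tanh(\mu\kappa).
\end{equation}
If $\mu\ge1$, the value of $T_0$ at the right endpoint is at most its value at the left endpoint, which is negative. So again $T_0(\rho)\le0$.

If $\mu<1$, take $\lambda=(1-\mu)/2$. The two endpoint values of \eqref{Tsinh} are then equal. Averaging them gives
\begin{equation}\label{endpoint}
T_\lambda(\rho)\le\log(2\sinh\kappa)+\frac12\log\Big(1-\frac{\sinh^2y}{\sinh^2\kappa}\Big)-\mu y .
\end{equation}
Put $q=\tanh^2\kappa\ge729/1753>0.41$. By \eqref{mu} and the concavity of $\tanh$ on $[0,\infty)$, we have $\sinh y\ge y\ge\tanh y\ge\mu q$. Since $\sinh^2\kappa=q/(1-q)$, the last two terms of \eqref{endpoint} add up to at most
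\[
-\mu^2q(3-q)/2\le-0.53\mu^2\le-c_0\mu^2 .
\]
By \eqref{dual} and \eqref{L1}, $F_V(u,v)\le\frac{32}{27}\sinh\kappa=G(K)$.

Finally, for any $\kappa\geq0$, if $V=\pm\kappa$ with equal probability, then $F_V(\frac13,\frac13)=\frac{32}{27}\sinh\kappa$. This proves the statement on equality.

\medskip
(2) Let $X=\alpha_i/b_i$, $Y=\alpha_j/b_j$ and $R=Y/X$. Then $\rho=y^2R^2$ for a constant $y>0$, and by symmetry we may take $y\le1$. If $g$ is the density of $Y$, then $R$ has the density $r\mapsto\E\{Xg(rX)\}$, which is nondecreasing on $(0,1)$. The same holds for $1/R$. A nondecreasing density on $(0,1)$ is a mixture of uniform densities on intervals $(a,1)$ (Khinchine's representation). By \eqref{dual} it is thus enough to find one $\lambda$ such that both
\[
\varphi_1(r)=T_\lambda(y^2r^2)\qquad\text{and}\qquad\varphi_2(r)=T_\lambda(y^2/r^2)
\]
have mean at most $L(\lambda)$ over every interval $(a,1)$, $0\le a<1$. Take
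\[
\lambda=\sum_{n\ge1}\frac{y^{2n}}{4n^2-1}\le\frac{y^2}2 .
\]
Direct integration gives
\begin{align*}
\int_0^1\varphi_1(r)\,\mathrm dr&=-\sum_{n\ge1}\frac{y^{2n}}{n(2n+1)}+2\lambda-\lambda\log y^2,\\
\int_0^1\varphi_2(r)\,\mathrm dr&=\sum_{n\ge1}\frac{y^{2n}}{n(2n-1)}-2\lambda-\lambda\log y^2 ,
\end{align*}
where the second series is the expansion of $(1+y)\log(1+y)+(1-y)\log(1-y)$. By the choice of $\lambda$ the two integrals have the same value $I$. By \eqref{L2},
\[
I=\sum_{n\ge1}\frac{y^{2n}}{n(4n^2-1)}-\lambda\log y^2\le\lambda-\lambda\log(2\lambda)\le L(\lambda).
\]
The function $\varphi_1$ is decreasing, so its mean over $(a,1)$ is at most $I$. The function $\varphi_2$ is decreasing on $(0,y)$, and on $(y,1)$ it is at most $\varphi_1(1)\le I$. Thus $\varphi_2-I$ changes sign only once, from positive to negative. Its integral over $(0,1)$ is zero, so its integral over $(a,1)$ is not positive. This proves (2).

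\medskip
(3) Let $V\sim N(0,\varsigma^2)$. The case $\varsigma=0$ is covered by (1), so let $\varsigma>0$. The function
\[
\varphi(w)=\E\log|2\sinh(V+w)|
\]
is smooth and even. The value $\varphi(0)$ increases continuously and strictly from $-\infty$ to $\infty$ with $\varsigma$, and $\log F_V(\frac13,\frac13)=\varphi(0)-c_0$. Hence $\Gamma(V)>1$ if $\varsigma>\varsigma^*$.

Suppose now that $\varphi(0)\le c_0$. By symmetry we may write $\rho=e^{2(V-w)}$ with $w\ge0$. By \eqref{dual} and \eqref{Tsinh} it is enough to find $\lambda=(1-\mu)/2\in[0,1]$ with
\begin{equation}\label{goal}
\varphi(w)-\mu w\le L(\lambda).
\end{equation}
Put $H(w)=e^{2w}\{\varphi(w)-w\}$. If $w\ge0$ and $H(w)\le\frac12$, then \eqref{goal} holds with $\lambda=e^{-2w}/2$, by \eqref{L2}.

We claim that for every $c\ge0$ the set $\{w\in\mathbb R:H(w)>c\}$ is an interval, and that for $c=0$ it is empty or unbounded to the left. This is an instance of the variation diminishing property of the normal kernel (see \citet{karlin}), and we include the standard argument. We have $e^{-2w}\{H(w)-c\}=\E\,\ell(V+w)$, where
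\[
\ell(x)=\log|1-e^{-2x}|-ce^{-2\varsigma^2}e^{-2x}.
\]
As a function of $e^{-2x}$, this is negative on $(0,2)$ and concave on $(1,\infty)$. So either $\ell\le0$ and the set is empty, or $\ell$ is positive exactly on an interval $(x_1,x_2)$ with $x_2<\infty$. Here $x_1=-\infty$ if and only if $c=0$. The sign of $H(w)-c$ is that of
\[
\Lambda(w)=\int\ell(x)\,e^{-x^2/(2\varsigma^2)}\,e^{w(x-x_2)/\varsigma^2}\,\mathrm dx .
\]
If $c=0$, then $(x-x_2)\ell(x)\le0$, and $\Lambda$ is decreasing. If $c>0$, then $(x-x_1)(x-x_2)\ell(x)\le0$, and $e^{w(x_2-x_1)/\varsigma^2}\Lambda'(w)$ is decreasing. In that case $\Lambda$ is monotone, or first increases and then decreases. The claim follows.

First let $\varphi(0)<\frac12$. Then $H(0)<\frac12$ and $H'(0)=2\varphi(0)-1<0$. Suppose that $H(w)>\frac12$ for some $w>0$. The claim for $c=0$ gives $H(0)>0$. For $c=H(0)$, the set $\{H>c\}$ contains $w$ and points just left of $0$, but not $0$. This contradicts the claim. Hence $H\le\frac12$ on $[0,\infty)$, as required.

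It remains to treat $\frac12\le\varphi(0)\le c_0$. The even function
\[
\log\frac{\sinh x}{x}=\sum_{n\ge1}\log\Big(1+\frac{x^2}{n^2\pi^2}\Big)
\]
has second derivative at most $\frac13$. Also $\E\log|2V|=\log\varsigma+(\log2-\gamma)/2$, where $\gamma$ is Euler's constant. Thus $\frac12\le\varphi(0)\le0.058+\log\varsigma+\varsigma^2/6$, which forces $\varsigma>1.2$.

Next, $(V+w)^2/\varsigma^2$ is a mixture of $\chi^2_{1+2n}$ variables, where $n$ is Poisson with mean $w^2/(2\varsigma^2)$. Since $\E\log\chi^2_{\nu+2}-\E\log\chi^2_\nu=2/\nu\le2$ for $\nu\geq1$, we get $\E\log|V+w|\le\E\log|V|+w^2/(2\varsigma^2)$. Altogether,
\[
\varphi(w)\le\varphi(0)+\Big(\frac16+\frac1{2\varsigma^2}\Big)w^2\le c_0+0.52w^2 .
\]
For $0\le w\le0.4$ take $\mu=w$. The left side of \eqref{goal} is then at most $c_0-0.48w^2$, and by \eqref{L1} the right side is at least $c_0-0.37w^2$. Finally, $H(0)\ge\frac12$, whereas
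\[
H(0.4)\le e^{0.8}(0.5233+0.0832-0.4)<0.47 .
\]
The claim with $c=0.48$ gives $H(w)\le0.48$ for all $w\ge0.4$. So \eqref{goal} can be satisfied for every $w\ge0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{other}]
We first show that, for fixed doses, $B_i/A_i$ varies by a factor of at most $K_i^2$ over $[a_i,b_i]$. In the linear-in-log model $f_d/x_d=\int_0^1(1-rx_d)^{-1}\mathrm dr$, whence
\begin{equation}\label{ratiolog}
\frac BA=\int_0^1\frac{r\,st}{\{\alpha+(1-r)s\}\{\alpha+(1-r)t\}}\,\mathrm dr .
\end{equation}
So $B/A$ decreases and $\alpha^2B/A$ increases in $\alpha$, which gives the factor $K_i^2$.

In the exponential model, direct integration shows that
\begin{equation}\label{ratioexp}
\frac BA=\frac{st}{\alpha^2}\,e^{t/\alpha}\;
\frac{\int_s^t\int_0^1re^{-rz/\alpha}\,\mathrm dr\,\mathrm dz}{\int_s^t(1+z/\alpha)e^{(z-s)/\alpha}\,\mathrm dz}.
\end{equation}
The last quotient increases in $\alpha$, and hence so does $\alpha^2e^{-t/\alpha}B/A$. On the other hand, $B/A$ is the intercept at $\eta=0$ of the line through $(\eta_s,f_s)$ and $(\eta_t,f_t)$. These points lie on a fixed concave curve, because $\mathrm df/\mathrm d\eta=1/(1+d/\alpha)$. The intercept increases when either point moves to the right, so $B/A$ decreases in $\alpha$. The two monotonicity properties and $t\le D_i$ again give the factor $K_i^2$.

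Consequently, in both models $\frac12\log\rho$ lies in an interval of length $\log K$ for every design as in Lemma \ref{placebo}(2).

For linear-in-log curves \eqref{gain} holds, since its proof uses only Lemmas \ref{tradeoff} and \ref{placebo}. The proof of Theorem \ref{priors}(1) uses only the range of $V$, and so $\Gamma(V)\le G(K)$. This is the bound in (1).

For exponential curves we have $P,Q\le N$ by the definition of $k(0)$ and $k(1)$. So \eqref{split} and \eqref{compare} give $\Psi(\xi)-\Psi(\xi^0)\le\E\,T_\lambda(\rho)$ for every $\lambda\in[0,1]$. Choose $\lambda$ as in the proof of Theorem \ref{priors}(1), without enlarging $K$. Then $T_\lambda(\rho)\le\max\{0,\log(2\sinh\kappa)\}$ by \eqref{endpoint}, which proves (2).

For (3), let $\delta\to0$ as in the proof of Theorem \ref{worst}. In both models $A=\{1+o(1)\}(t-s)/\alpha$ uniformly in the doses. By \eqref{ratiolog} and \eqref{ratioexp}, $B/A=\{1+o(1)\}st/(2\alpha^2)$. Thus \eqref{small} holds with $\beta=\frac12$, and $\rho\to(u/v)e^{2V_{ij}}$. Since $\pi$ has finite support and $F_{V_{ij}}(u,v)>0$, we may pass to the limit in $\E\log|\rho-1|$. The rest of that proof is unchanged.

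Finally, let $(\alpha_1,\alpha_2)$ equal $(1,\sqrt K)$ or $(\sqrt K,1)$ with equal probability, and let the other $\alpha_l$ be constant. For linear-in-log curves this prior has $\max_{i<j}K_iK_j=K$, and $\Gamma_\pi=G(K)$ by Theorem \ref{priors}(1). By (3), the bound in (1) cannot be improved.
\end{proof}

\end{document}
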